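# High-Probability Linear Speedup of the Push-Pull Method over Digraphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liang, Luo and Yuan proved that stochastic Push-Pull has linear speedup in expectation for smooth nonconvex costs and noise of bounded variance. We strengthen this to a guarantee for a single run on any fixed strongly connected digraph with primitive weights. For sub-Gaussian noise, confidence $1-\delta$ costs only an additive term of order $\sigma^2\ln(3/\delta)/(nT)$, independent of the topology and the dimension. We also treat noise with any finite moment of order $q>1$, which includes infinite variance. For $\delta\le 1/10$ and after an explicit transient, the bounds are tight for constant-stepsize Push-Pull on every such network. For long horizons, global smoothness can be replaced by regularity near a sublevel set, provided that $q>2$ or that the gradients are clipped.

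## 1 Introduction

A network of $n$ nodes minimizes $f=\frac1n\sum_i f_i$ on $\mathbb R^d$. Given a row-stochastic $A$ and a column-stochastic $B$, the Push-Pull method [2] iterates

$$\mathbf x^{(k+1)}=A\mathbf x^{(k)}-\alpha\mathbf y^{(k)},\qquad \mathbf y^{(k+1)}=B\mathbf y^{(k)}+\mathbf g^{(k+1)}-\mathbf g^{(k)}.\tag{1}$$

Row $i$ of $\mathbf g^{(k)}$ is a stochastic gradient of $f_i$ at $x_i^{(k)}$. All nodes start at $x_0$, and $\mathbf y^{(0)}=\mathbf g^{(0)}$. We study the random quantity

$$G_T=\frac1{nT}\sum_{k<T}\sum_{i=1}^n\|\nabla f(x_i^{(k)})\|^2 .$$

### 1.1 Earlier work

**Guarantees in expectation.** The main theorem of Liang, Luo and Yuan [1] bounds the expected squared gradient by $O((nT)^{-1/2}+T^{-3/4})$, assuming global smoothness and bounded variance. You and Pu [3] also analyze Push-Pull in expectation. Markov's inequality converts such results to confidence $1-\delta$ at the cost of a factor $1/\delta$. Wang, Liu and Luo [7] handle infinite variance on row-stochastic networks, using normalization, minibatches and repeated gossip.

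**Guarantees with high probability.** The closest results are those of Armacki and Sayed [4] for decentralized SGD and of Armacki, Cai and Sayed [5] for gradient tracking. They give $O(\ln(1/\delta)/\sqrt{nT})$ for doubly stochastic weights and light-tailed noise. Clipped decentralized SGD attains order-optimal rates for smooth costs under heavy tails [6].

For a single node, an additive confidence term appears in [8] and Nagaev-type bounds in [9]. Unclipped SGD under infinite variance is studied in [10], and its polynomial dependence on $1/\delta$ in [11]. Decentralized methods under relaxed smoothness are studied in [13]. We know of no high-probability linear speedup result for (1) with general $A$ and $B$.

### 1.2 Main results

- **Theorem 1** gives the bounds in the table for the unmodified method and globally smooth costs. Heterogeneity enters only through the initial gradients.
- **Theorem 2** replaces global smoothness by a local condition when $q>2$ and $T$ is large. It covers all $C^2$ costs with a coercive average.
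- **Theorem 3** treats $1<q\le2$ under the same local condition. With clipping and a small target error, the sample complexity has the optimal order and no confidence factor.
- **Theorem 4** matches Theorem 1 on every network and against every constant stepsize, for $\delta\le1/10$ and after a transient.

| Result | Weights | Noise | Leading terms at confidence $1-\delta$ |
|---|---|---|---|
| [1] with Markov | row/column | $q=2$ | $\delta^{-1}(nT)^{-1/2}$ |
| [4, 5] | doubly stochastic | sub-Gaussian | $\ln(1/\delta)\,(nT)^{-1/2}$ |
| Theorem 1 | row/column | sub-Gaussian | $(nT)^{-1/2}+\ln(1/\delta)/(nT)$ |
| Theorem 1 | row/column | any $q>1$ | $(nT)^{-1/2}+\delta^{-1/q}(nT)^{1/q-1}$ |
| Theorem 3 (clipped, large $T$) | row/column | $1<q\le2$ | $(nT)^{-(2q-2)/(3q-2)}$ |

The proof starts from a descent inequality that holds for every realization of the noise. It borrows the following ideas:

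- an auxiliary sequence, as in perturbed iterate analysis [14];
- completion of squares as in the bounded real lemma of control theory (see [15] for another martingale treatment of quadratic forms);
- Fuk–Nagaev truncation [16];
- localization by induction, as in [11, 12].

## 2 Notations

Throughout, the $f_i$ are differentiable, $f^*=\inf f$ and $f(x_0)-f^*\le\Delta$. The constants $L,\Delta,\sigma$ are positive, and $C_q,c_q$ denote positive constants depending only on $q$. We write

$$N=nT,\qquad J=\tfrac1n\mathbf 1\mathbf 1^\top,\qquad \zeta^2=\tfrac1n\sum_i\|\nabla f_i(x_0)\|^2 .$$

The matrix $\nabla F(\mathbf x)$ has rows $\nabla f_i(x_i)$. The error is $\mathbf e^{(k)}=\mathbf g^{(k)}-\nabla F(\mathbf x^{(k)})$, and $\bar e^{(k)}$ is the average of its rows.

We number the samples by $j=nk+i$ and write $e_j=e_i^{(k)}$. The symbol $\mathbb E_j$ denotes expectation given the first $j$ samples. The words adapted and predictable refer to this filtration.

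For $n\times d$ matrices and sequences of them, set

$$|X|=\|X\|_F/\sqrt n,\qquad |X|_t^2=\sum_{k<t}|X^{(k)}|^2 .$$

A *filter* is a series $P(s)=\sum_{k\ge0}P_ks^k$ with absolutely summable $n\times n$ coefficients. It acts by $(PX)^{(k)}=\sum_{l\le k}P_{k-l}X^{(l)}$, and its norm is $\|P\|=\max_{|s|=1}\|P(s)\|_2$.

**Assumption 1.** $A^k\to A_\infty=\mathbf 1\pi_A^\top$, $B^k\to B_\infty=\pi_B\mathbf 1^\top$, and $c=n\pi_A^\top\pi_B>0$.

This holds for all primitive $A$ and $B$, and the convergence is automatically geometric. The effective stepsize is $\gamma=c\alpha$.

**Assumption 2.** Each $\nabla f_i$ is $L$-Lipschitz.

**Assumption 3** (noise of order $q\in(1,\infty]$). We have $\mathbb E_{j-1}e_j=0$. If $q<\infty$, then $\mathbb E_{j-1}\|e_j\|^q\le\sigma^q$. The label $q=\infty$ denotes the sub-Gaussian condition $\mathbb E_{j-1}\exp(\|e_j\|^2/\sigma^2)\le\exp(1)$.

Independent unbiased sampling with these moment bounds satisfies Assumption 3.

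**Network metrics.** Let $\hat A=\sum_k(A^k-A_\infty)s^k$ and $\hat B=\sum_k(B^k-B_\infty)s^k$. Define

$$U=\frac{A_\infty\hat B}c,\quad W=\frac{\hat AB_\infty}c,\quad Z=\frac{\hat A\hat B}c,\quad H=U+W+(1-s)Z,$$

$$K=\max\{1,\|U\|,\|W\|,\|H\|,\|Z\|^{1/2}\},\qquad \Lambda=K^2+n\max_i\sum_k\|\text{column }i\text{ of }H_k\|^2 .$$

With $s_A=\sum_k\|A^k-A_\infty\|_2$ and $s_B$ defined likewise, we have $K\le1+(\sqrt n(s_A+s_B)+2s_As_B)/c$.

In Sections 3–7 we assume $\kappa:=\gamma LK\le1/16$.

## 3 Analysis: Basic

This section is deterministic, and the errors may be arbitrary.

### 3.1 Rolling Sum Lemma

**Lemma 1.** For every filter $P$, $|PX|_t\le\|P\|\,|X|_t$. In particular, $\Lambda\le2nK^2$.

*Proof.* Setting $X^{(k)}=0$ for $k\ge t$ changes neither side, and Parseval's identity then gives the inequality. Taking a single nonzero entry shows that each column sum in the definition of $\Lambda$ is at most $K^2$. ∎

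### 3.2 Basic Transformation

**Lemma 2.** For every stepsize,

$$\mathbf x^{(k+1)}=\mathbf x^{(0)}-\gamma\sum_{l\le k}J\mathbf g^{(l)}-\gamma(H\mathbf g)^{(k)}.\tag{2}$$

*Proof.* Let $\tilde{\mathbf x}^{(k)}=\mathbf x^{(k)}-\mathbf x^{(0)}$. As formal power series, (1) reads $(I-sB)\mathbf y=(1-s)\mathbf g$ and $(I-sA)\tilde{\mathbf x}=-\alpha s\mathbf y$. We have $(I-sA)^{-1}=A_\infty/(1-s)+\hat A$, and similarly for $B$. Since $A_\infty B_\infty=cJ$, multiplying out gives $\tilde{\mathbf x}=-\gamma s\,(J/(1-s)+H)\mathbf g$. ∎

Define an auxiliary sequence by $\mathbf z^{(0)}=\mathbf x^{(0)}$, $\mathbf p^{(-1)}=0$ and

$$\mathbf p^{(k)}=\nabla F(\mathbf z^{(k)}),\quad \Delta_p^{(k)}=\mathbf p^{(k)}-\mathbf p^{(k-1)},\quad \mathbf z^{(k+1)}=\mathbf z^{(k)}-\gamma(J\mathbf g+U\Delta_p)^{(k)}.\tag{3}$$

Because $U$ has the left factor $A_\infty$, all rows of $\mathbf z^{(k)}$ equal one vector $z^{(k)}$. This vector is determined by the first $nk$ samples. Every row of $J\mathbf p^{(k)}$ equals $\nabla f(z^{(k)})$.

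Put $\Delta_x=\mathbf x-\mathbf z$, $\mathbf r=\nabla F(\mathbf x)-\mathbf p$ and $\boldsymbol\beta=J\mathbf r+U\Delta_p$. Since $\mathbf g=\mathbf p+\mathbf r+\mathbf e$,

$$\mathbf z^{(k+1)}-\mathbf z^{(k)}=-\gamma(J\mathbf p+\boldsymbol\beta+J\mathbf e)^{(k)}.\tag{4}$$

Now sum (3), subtract it from (2), and use $W=WJ$. This gives $\Delta_x^{(0)}=0$ and

$$\Delta_x^{(k+1)}=-\gamma(H\mathbf g-U\mathbf p)^{(k)}=-\gamma(H\mathbf e+H\mathbf r+WJ\mathbf p+Z\Delta_p)^{(k)}.\tag{5}$$

### 3.3 Consensus Lemma

Fix $t\ge1$ and define

$$a=|J\mathbf p|_t,\qquad u=L|\Delta_x|_t+K|\Delta_p|_t,\qquad \nu=\gamma L|H\mathbf e|_t+\kappa|J\mathbf e|_t+K\zeta .$$

**Lemma 3.** Under Assumptions 1 and 2,

$$|\boldsymbol\beta|_t\le u,\qquad \sqrt{tG_t}\le a+u\le\tfrac87(a+\nu).$$

*Proof.* Smoothness gives $|\mathbf r|_t\le L|\Delta_x|_t$ and $\sqrt{tG_t}\le a+L|\Delta_x|_t$. Lemma 1 then gives $|\boldsymbol\beta|_t\le u$. From (5),

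$$L|\Delta_x|_t\le\gamma L|H\mathbf e|_t+\kappa(a+u).$$

Next, $|\Delta_p^{(0)}|=\zeta$ and $|\Delta_p^{(k)}|\le L\|z^{(k)}-z^{(k-1)}\|$ for $k\ge1$. From (4),

$$K|\Delta_p|_t\le K\zeta+\kappa(a+u+|J\mathbf e|_t).$$

Adding the two bounds yields $u\le\nu+(a+u)/8$, which is the last claim. ∎

### 3.4 Descent Lemma

Let $\Phi_t=(f(z^{(t)})-f^*)/\gamma$. The quadratic term and the inner product term are

$$\mathcal Q_t=(\gamma L+8\kappa^2)|J\mathbf e|_t^2+8\gamma^2L^2|H\mathbf e|_t^2,$$

$$\mathcal I_t=-\sum_{k<t}\Big(\langle\nabla f(z^{(k)}),\bar e^{(k)}\rangle+\tfrac14\|\nabla f(z^{(k)})\|^2\Big).$$

**Lemma 4.** Under Assumptions 1 and 2, for every $t\ge1$,

$$\Phi_t+\frac{tG_t}{12}\le\frac\Delta\gamma+8K^2\zeta^2+\mathcal Q_t+\mathcal I_t .$$

*Proof.* Apply smoothness to (4) and sum over $k<t$:

$$\Phi_t-\Phi_0\le-a^2+au-\sum_{k<t}\langle\nabla f(z^{(k)}),\bar e^{(k)}\rangle+\tfrac1{16}(a+u)^2+\gamma L|J\mathbf e|_t^2 .$$

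By Lemma 3,

$$au\le\tfrac17a^2+\tfrac87a\nu\le\tfrac27a^2+\tfrac{16}7\nu^2,$$

$$\tfrac1{16}(a+u)^2+\tfrac1{12}tG_t\le\tfrac7{48}\cdot\tfrac{128}{49}(a^2+\nu^2)=\tfrac8{21}(a^2+\nu^2).$$

After adding $tG_t/12$ to both sides, the coefficient of $a^2$ is $-1/3\le-1/4$ and that of $\nu^2$ is $8/3$. Finally, $\nu^2\le3(\gamma^2L^2|H\mathbf e|_t^2+\kappa^2|J\mathbf e|_t^2+K^2\zeta^2)$. ∎

## 4 Convergence Analysis: Quadratic Term

Put $\omega=\gamma L+8\gamma^2L^2\Lambda$ and $\theta=2\omega/n^2$. Lemma 1 gives $n\theta\le2\gamma L+32\kappa^2\le1/4$.

The term $\mathcal Q_t$ couples errors across nodes and iterations. We dominate it by a process that takes in one error at a time.

**Lemma 5.** For any adapted errors, there are adapted $V_j\ge0$ with $V_0=0$ and predictable vectors $\varphi_j$ such that, for $t\le T$ and $j\le N$,

$$\mathcal Q_t\le V_{nt},\qquad \|\varphi_j\|^2\le4\theta V_{j-1},$$

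$$V_j-V_{j-1}\le\langle\varphi_j,e_j\rangle-\tfrac n4\|\varphi_j\|^2+\theta\|e_j\|^2 .\tag{6}$$

*Proof.* Write $\mathcal Q_T=\sum_{j,l}Q_{jl}\langle e_j,e_l\rangle$, where $Q$ is a deterministic positive semidefinite $N\times N$ matrix. Lemma 1 gives $\mathcal Q_T\le(\gamma L+16\kappa^2)|\mathbf e|_T^2$, so $Q\preceq I/(2n)$. Evaluating at a single unit error gives

$$Q_{jj}\le\frac{\gamma L+8\kappa^2+8\gamma^2L^2(\Lambda-K^2)}{n^2}=\frac\theta2 .$$

Factor $I/n-Q=\Gamma^\top\Gamma$ with $\Gamma$ lower triangular and invertible. This is the Cholesky factorization with the indices reversed.

Let $Q'$ and $\Gamma'$ be the blocks with indices at least $j$. Then $I/n-Q'=\Gamma'^\top\Gamma'$, so $\Gamma_{jj}^{-2}$ is the first diagonal entry of $n(I-nQ')^{-1}$. Since $I\preceq(I-nQ')^{-1}\preceq I+2nQ'$, we obtain

$$1/n-\theta\le\Gamma_{jj}^2\le1/n .$$

Define

$$V_m=\sum_{j\le m}\Big(\frac{\|e_j\|^2}n-\Big\|\sum_{l\le j}\Gamma_{jl}e_l\Big\|^2\Big),\qquad \varphi_j=-2\Gamma_{jj}\sum_{l<j}\Gamma_{jl}e_l .$$

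By construction $V_N=\mathcal Q_T$. If the errors after index $m$ are replaced by zero, the summands after $m$ are nonpositive. Hence $V_m$ is at least $\mathcal Q_T$ evaluated at $(e_1,\dots,e_m,0,\dots,0)$. This proves $V_m\ge0$. It also proves $V_{nt}\ge\mathcal Q_t$, because $\mathcal Q_t\le\mathcal Q_T$ and $\mathcal Q_t$ involves only the first $nt$ errors.

Expanding the square gives

$$V_j-V_{j-1}=\Big(\frac1n-\Gamma_{jj}^2\Big)\|e_j\|^2+\langle\varphi_j,e_j\rangle-\frac{\|\varphi_j\|^2}{4\Gamma_{jj}^2},$$

and (6) follows. Both (6) and $V_j\ge0$ hold for every value of $e_j$. Substituting $e_j=-\varphi_j/(2\theta)$ gives $\|\varphi_j\|^2\le4\theta V_{j-1}$. ∎

## 5 Convergence Analysis: Inner Product Term

For $j=nk+i$, put $\psi_j=-\nabla f(z^{(k)})/n$. These vectors are predictable, and

$$\mathcal I_t=\sum_{j\le nt}\Big(\langle\psi_j,e_j\rangle-\tfrac n4\|\psi_j\|^2\Big).\tag{7}$$

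Thus (6) and (7) have the same form. For an adapted sequence $(\tilde e_j)$ and a predictable sequence $v$, define

$$S_m(v)=\sum_{j\le m}\Big(\langle v_j,\tilde e_j\rangle-\tfrac n4\|v_j\|^2+\theta\|\tilde e_j\|^2\Big).$$

Call $(\tilde e_j)$ **$(R,\ell)$-tame** if $\mathbb P(\max_{m\le N}S_m(v)>R)\le\exp(-\ell)$ for every predictable $v$ with $\|v_j\|^2\le4\theta R$.

We use Ville's inequality: a nonnegative supermartingale started at $1$ ever exceeds $x$ with probability at most $1/x$.

**Lemma 6.** Under Assumption 3 with $q=\infty$, the sequence $(e_j)$ is $(R,\ell)$-tame whenever $R\ge\theta N\sigma^2+8\sigma^2\ell/n$.

*Proof.* For predictable $v$ we have $\mathbb E_{j-1}\exp\langle v,e_j\rangle\le\exp(\sigma^2\|v\|^2)$. If $\sigma\|v\|\le1$, this follows from $\exp(x)\le x+\exp(x^2)$ and Jensen's inequality. Otherwise it follows from $\langle v,e_j\rangle\le\sigma^2\|v\|^2/2+\|e_j\|^2/(2\sigma^2)$.

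Take $\mu=n/(8\sigma^2)$, so that $2\mu\theta\sigma^2\le1$. The Cauchy–Schwarz and Jensen inequalities give

$$\mathbb E_{j-1}\exp\big(\mu\langle v_j,e_j\rangle+\mu\theta\|e_j\|^2\big)\le\exp\big(\tfrac{\mu n}4\|v_j\|^2+\mu\theta\sigma^2\big).$$

Apply Ville's inequality to $\exp(\mu(S_m-m\theta\sigma^2))$. ∎

**Lemma 7.** Suppose that

$$\|\tilde e_j\|\le b,\qquad\|\mathbb E_{j-1}\tilde e_j\|\le\eta,\qquad \mathbb E_{j-1}\Big[\|\tilde e_j\|^2\exp\Big(\frac{\ell\|\tilde e_j\|}{2b}\Big)\Big]\le w .$$

Then $(\tilde e_j)$ is $(R,\ell)$-tame whenever

$$R\ge4T\eta^2+4\theta Nw+16w\ell/n+100\theta b^2 .\tag{8}$$

*Proof.* Let $\mu=2\ell/R$, $x=\ell\|\tilde e_j\|/b$ and $X=\mu(\langle v_j,\tilde e_j\rangle+\theta\|\tilde e_j\|^2)$. Since $R\ge100\theta b^2$, we have $\|v_j\|\le R/(5b)$. Therefore

$$\mu|\langle v_j,\tilde e_j\rangle|\le0.4x,\qquad \mu\theta\|\tilde e_j\|^2\le0.02x .$$

Using $\exp(X)\le1+X+\frac12X^2\exp|X|$ and $0.02x\le\exp(0.02x)$, we get

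$$\exp(X)\le1+X+(\mu^2\|v_j\|^2+\mu\theta)\|\tilde e_j\|^2\exp(x/2).$$

Moreover, $\mu w\le n/8$ and $\eta\|v_j\|\le n\|v_j\|^2/8+2\eta^2/n$. Hence

$$\mathbb E_{j-1}\exp(X)\le1+\mu\Big(\frac n4\|v_j\|^2+\frac{2\eta^2}n+2\theta w\Big).$$

So $\exp(\mu[S_m-m(2\eta^2/n+2\theta w)])$ is a supermartingale. By (8), $N(2\eta^2/n+2\theta w)\le R/2$. Ville's inequality gives the bound $\exp(-\mu R/2)=\exp(-\ell)$. ∎

## 6 Convergence Analysis and Linear Speedup

### 6.1 Substitution

**Lemma 8.** Let Assumptions 1 and 2 hold. Let $R\ge\Delta/\gamma+8K^2\zeta^2$, and let $(\tilde e_j)$ be $(R,\ell)$-tame. There is an event of probability at least $1-2\exp(-\ell)$ on which, for every $t\le T$,

$$\tilde e_j=e_j\text{ for all }j\le nt\quad\Longrightarrow\quad \Phi_t+tG_t/12\le3R .\tag{9}$$

Here $G_0=0$.

*Proof.* Obtain $v$ from $\varphi$, and $v'$ from $\psi$, by setting to zero every term whose squared norm exceeds $4\theta R$. Take the event on which $S_m(v)\le R$ and $S_m(v')\le R$ for all $m$. Assume the premise of (9).

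First we show by induction that $V_m\le R$ for $m\le nt$. If $V_0,\dots,V_{m-1}\le R$, then Lemma 5 gives $v_j=\varphi_j$ for $j\le m$. By (6), $V_m\le S_m(v)\le R$. Consequently $\mathcal Q_k\le R$ for all $k\le t$.

Next we use induction on $k\le t$, starting from $\Phi_0\le R$. Suppose $\Phi_l\le3R$ for all $l<k$. The inequality $\|\nabla f(z)\|^2\le2L(f(z)-f^*)$ gives

$$\|\psi_j\|^2\le6\gamma LR/n^2\le3\theta R\qquad(j\le nk).$$

By (7), $\mathcal I_k\le S_{nk}(v')\le R$. Lemma 4 now gives $\Phi_k+kG_k/12\le3R$. ∎

### 6.2 Main Theorem

For $\delta\in(0,1)$, define

$$\sigma_\delta=\sigma\max\{1,\;N^{1/q-1/2}\delta^{-1/q}\}.$$

Thus $\sigma_\delta=\sigma$ when $q=\infty$, and also when $q>2$ and $\delta\ge N^{1-q/2}$.

**Theorem 1.** Let Assumptions 1–3 hold with $q\in(1,\infty]$. For all $T\ge1$, $\delta\in(0,1)$ and $0<\gamma\le1/(16KL)$, with probability at least $1-\delta$,

$$G_T\le C_q\Big[\frac\Delta{\gamma T}+\frac{(\gamma L+\gamma^2L^2\Lambda)\sigma_\delta^2}n+\frac{\sigma_\delta^2+\sigma^2\ln(3/\delta)}{nT}+\frac{K^2\zeta^2}T\Big].\tag{10}$$

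For $\gamma=\min\{1/(16KL),\sqrt{n\Delta/(LT\sigma_\delta^2)}\}$, this gives

$$\boxed{\,G_T\le C_q\Big[\sigma_\delta\sqrt{\frac{L\Delta}{nT}}+\frac{\sigma_\delta^2+\sigma^2\ln(3/\delta)}{nT}+\frac{\Lambda(L\Delta+\zeta^2)}T\Big].}\tag{11}$$

*Proof.* Let $\ell=\ln(3/\delta)$ and

$$R=\frac\Delta\gamma+8K^2\zeta^2+\frac{C_q'}n\big(\omega T\sigma_\delta^2+\sigma_\delta^2+\sigma^2\ell\big),\tag{12}$$

where $C_q'$ is large enough. If $q=\infty$, Lemma 6 shows that $\tilde e_j=e_j$ is $(R,\ell)$-tame.

If $q<\infty$, let $b=\sigma(3N/\delta)^{1/q}$ and $\tilde e_j=e_j\mathbb 1\{\|e_j\|\le b\}$. By a union bound, $\tilde e_j=e_j$ for all $j\le N$ except with probability $\delta/3$. Also $b^2/N\le9\sigma_\delta^2$, and the bias is at most $\sigma^qb^{1-q}\le b/N=:\eta$.

To find $w$, consider the function $x\mapsto x^{2-q}\exp(\ell x/(2b))$. For $q\le2$ it is increasing. For $q>2$ it is increasing when $x\ge2qb/\ell$, and below that point the exponential factor is at most $\exp(q)$. For $q>2$ we also have $\mathbb E_{j-1}\|e_j\|^2\le\sigma^2$. In both cases we may take

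$$w=\exp(q)\sigma^2+\sigma^qb^{2-q}\exp(\ell/2)=\exp(q)\sigma^2+\frac{b^2}N\exp(-\ell/2).$$

Since $\ell\exp(-\ell/2)\le1$ and $\theta N=2\omega T/n$, the value (12) satisfies (8).

For every $q$, Lemma 8 now gives $G_T\le36R/T$ with probability at least $1-\delta$. This is (10). For (11), use $\gamma^2L^2\Lambda\sigma_\delta^2/n\le\Lambda L\Delta/T$ and $K\le K^2\le\Lambda$. ∎

**Remark 1 (the bound in expectation).** For $q=2$ we have $\mathbb E\mathcal I_T\le0$ and $\mathbb E\mathcal Q_T\le\omega T\sigma^2/n$. So Lemma 4 also recovers the linear speedup of [1], with remainder $O(1/T)$ in place of $O(T^{-3/4})$. Since $|J\nabla F(\mathbf x)|_t\le a+u$, our upper bounds also hold for the time average of $\|\frac1n\sum_i\nabla f_i(x_i^{(k)})\|^2$.

**Remark 2 (transient time).** When $\sigma_\delta=\sigma$, the network term in (11) is dominated after $O(n\Lambda^2)$ iterations, with $L,\Delta,\sigma,\zeta$ fixed.

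For example, let $A=B$ be symmetric and positive semidefinite, with second eigenvalue $\lambda$. Then $U=W=0$. The nonzero modes of $H$ are $(1-s)/(1-\lambda's)^2$ with $0\le\lambda'\le\lambda$, and their modulus on $|s|=1$ is at most $2/|1-\lambda's|$. Hence $\Lambda\le4/(1-\lambda)^2+4n/(1-\lambda)$, and the transient time is

$$O\big(n^3/(1-\lambda)^2+n/(1-\lambda)^4\big).$$

The bound in [5], for the adapt-then-combine form of gradient tracking, is $O(n^3/(1-\lambda^2)^8)$.

## 7 Convergence Analysis: Local Smoothness and Clipping

In this section the following condition replaces Assumption 2. Put $C_0=\max\{6000,\,3C_q'+4\}$.

**Assumption 4.** There are $L,M>0$ such that, whenever $f(z)\le f^*+C_0\Delta$, each $\nabla f_i$ satisfies $\|\nabla f_i(z)\|\le M$ and is $L$-Lipschitz on the closed ball of radius $M/L$ about $z$.

By compactness, this holds for some $L$ and $M$ if the $f_i$ are $C^2$ and $f$ is coercive. It also holds in the setting of [1], where Assumption 2 holds and $f_i(x_0)-\inf f_i\le\Delta$. In that case $\sum_i(f_i(z)-\inf f_i)\le n(C_0+1)\Delta$, so $M^2=2nL(C_0+1)\Delta$ works.

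### 7.1 Technical Lemma

Let $K_1=1+\sum_k(\|H_k\|_\infty+2\|U_k\|_\infty)$, where $\|\cdot\|_\infty$ is the largest absolute row sum.

**Lemma 9.** In Lemma 8, replace Assumption 2 by Assumption 4. Suppose that $3\gamma R\le C_0\Delta$ and $M\le D\le M/(\gamma LK_1)$. On the same event, the following holds for every $t\le T$. If $\tilde e_j=e_j$ for $j\le nt$ and $\|g_i^{(k)}\|\le D$ for all $i$ and $k<t$, then

$$\Phi_t+tG_t/12\le3R,\qquad\max_i\|\nabla f_i(x_i^{(t)})\|\le2M .$$

*Proof.* Only the second induction in Lemma 8 uses smoothness. Suppose $\Phi_l\le3R$ for $l<k$. Then Assumption 4 applies at each such $z^{(l)}$, so the rows of $\mathbf p^{(l)}$ have norm at most $D$. By (3) and the first equality in (5),

$$\|z^{(l+1)}-z^{(l)}\|\le\gamma K_1D\le M/L\quad(l<k),\qquad \|x_i^{(l)}-z^{(l)}\|\le M/L\quad(l\le k).$$

So for $l<k$, the ball about $z^{(l)}$ contains $z^{(l+1)}$, every $x_i^{(l)}$, and $z^{(l)}-\nabla f(z^{(l)})/L$.

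Lemmas 3 and 4 at horizon $k$ use smoothness only between $z^{(l)}$ and these points. The same is true of the inequality $\|\nabla f(z^{(l)})\|^2\le2L(f(z^{(l)})-f^*)$. The induction step therefore remains valid.

At $k=t$, Assumption 4 applies at $z^{(t)}$, and the ball about it contains $x_i^{(t)}$. This gives the gradient bound. ∎

### 7.2 Main Theorems

**Theorem 2.** Let Assumptions 1, 3 and 4 hold with $q\in(2,\infty]$, and fix $\delta\in(0,1)$. For all sufficiently large $T$, the unmodified method with the tuned stepsize of Theorem 1 satisfies (11) with probability at least $1-\delta$.

*Proof.* Use $R$, $\ell$ and $\tilde e_j$ from the proof of Theorem 1. For large $T$ we have $\sigma_\delta=\sigma$ and $\gamma=\sqrt{n\Delta/(LT\sigma^2)}$. Then $\gamma R\to(1+C_q')\Delta$, so eventually $3\gamma R\le C_0\Delta$.

Except with probability $\delta/3$, all errors have norm at most $b$. Here $b=\sigma(3N/\delta)^{1/q}$ for finite $q$, and $b=\sigma\sqrt{1+\ell+\ln N}$ for $q=\infty$.

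Since $q>2$, we have $\gamma b\to0$. Hence $D=2M+b$ is eventually admissible in Lemma 9. At each $t<T$, that lemma gives $\|\nabla f_i(x_i^{(t)})\|\le2M$, and so $\|g_i^{(t)}\|\le D$. Induction on $t$ yields $G_T\le36R/T$. ∎

*Clipped Push-Pull* is (1) with each stochastic gradient first projected onto the ball of radius $\tau$ about the origin. It needs no extra samples or communication.

**Theorem 3.** Let Assumptions 1 and 4 hold, and let the unclipped samples satisfy Assumption 3 with $q\in(1,2]$. For $\varepsilon>0$, set

$$\tau=\Big(\frac{\sigma^q}{\sqrt\varepsilon}\Big)^{\frac1{q-1}},\qquad\gamma=\frac{n\sqrt\varepsilon}{L\tau},\qquad T=\Big\lceil\frac\Delta{\gamma\varepsilon}\Big\rceil=\Bigg\lceil\frac{L\Delta\,\sigma^{\frac q{q-1}}}{n\,\varepsilon^{\frac{3q-2}{2q-2}}}\Bigg\rceil .$$

Suppose that

$$\varepsilon\le L\Delta,\quad nK_1\sqrt\varepsilon\le M\le\tau/4,\quad \gamma L\Lambda\le1/16,\quad 8\gamma K^2M^2\le\Delta .$$

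These conditions hold for all small enough $\varepsilon$. Then clipped Push-Pull satisfies

$$\mathbb P(G_T>72000\,\varepsilon)\le2\exp\big(-\sqrt{L\Delta/\varepsilon}\big).$$

*Proof.* Let $\hat e_j$ and $e_j$ be the errors before and after clipping. Put $\ell=\sqrt{L\Delta/\varepsilon}\ge1$ and

$$\tilde e_j=e_j\mathbb 1\{\|\nabla f_i(x_i^{(k)})\|\le\tau/2\}.$$

The indicator is predictable. Since projection is nonexpansive, $\|\tilde e_j\|\le\min\{\|\hat e_j\|,2\tau\}$. Therefore

$$\mathbb E_{j-1}\|\tilde e_j\|^2\le\sigma^q(2\tau)^{2-q}\le2\tau\sqrt\varepsilon .$$

When the indicator equals one, clipping moves the sample by at most $(\|\hat e_j\|-\tau/2)_+$. Therefore

$$\|\mathbb E_{j-1}\tilde e_j\|\le\sigma^q(2/\tau)^{q-1}\le2\sqrt\varepsilon .$$

So Lemma 7 applies with $b=2\tau\ell$, $\eta=2\sqrt\varepsilon$ and $w=4\tau\sqrt\varepsilon$. The parameter choices give

$$\theta\le\frac{4\sqrt\varepsilon}{n\tau},\qquad \frac\Delta\gamma=\frac{\ell^2\tau\sqrt\varepsilon}n,\qquad T\varepsilon\le\frac{2\Delta}\gamma .$$

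The four terms in (8) are thus at most $32$, $128$, $64$ and $1600$ times $\Delta/\gamma$. Since $\zeta\le M$, the choices $R=2000\Delta/\gamma$ and $D=\tau$ satisfy the hypotheses of Lemma 9.

At each $t<T$, that lemma gives $\|\nabla f_i(x_i^{(t)})\|\le\tau/2$, so $\tilde e_j=e_j$ throughout iteration $t$. Induction on $t$ yields $G_T\le36R/T\le72000\,\varepsilon$. ∎

For $q=2$, the horizon is $T=\lceil L\Delta\sigma^2/(n\varepsilon^2)\rceil$. This is the order that [1] obtains in expectation. For every $q\in(1,2]$, the sample count $nT$ has the order of the known lower bound for zero-respecting methods to reach $\mathbb E\|\nabla f\|\le\sqrt\varepsilon$ [17].

## 8 Lower Bound

**Theorem 4.** Fix any $A,B$ satisfying Assumption 1, any $q\in(1,\infty]$ and any $\delta\in(0,1/10]$. Put $\rho=\sigma_\delta\sqrt{L\Delta/N}$ and $\ell=\ln(3/\delta)$. Suppose that

$$T\ge nK^2,\qquad\frac{1600\Lambda L\Delta}T\le\rho\le\frac{L\Delta}8,\qquad\frac{\sigma^2\ell}N\le L\Delta .\tag{13}$$

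For every stepsize $\alpha>0$, there is a one-dimensional instance satisfying Assumptions 2 and 3, with $\zeta^2\le L\Delta$, on which (1) satisfies

$$\mathbb P\big(G_T\ge c_q(\rho+\sigma^2\ell/N)\big)>\delta .$$

*Proof.* It suffices to obtain each of the two terms on some instance. All instances have $x_0=0$ and $f_i=f$. Let $m=\lceil\rho T/(L\Delta)\rceil$. By (13),

$$1600\Lambda\le m\le2\rho T/(L\Delta)\le T/4 .$$

**The term $\rho$ when $\gamma\le1/(Lm)$.** Use exact gradients of

$$f(x)=-ux+\tfrac L2(x-2\gamma Tu)_+^2,\qquad u=\sqrt{L\Delta m/(3T)} .$$

The initial gap is $u^2(2\gamma T+1/(2L))\le\Delta$.

Suppose that all gradients before time $t\le T$ equal $-u$. Then (2) and Lemma 1 give $x_i^{(t)}\le\gamma u(t+K\sqrt{nt})\le2\gamma Tu$. So the gradients at time $t$ also equal $-u$. By induction, $G_T=u^2\ge\rho/3$.

**The term $\rho$ when $\gamma>1/(Lm)$.** Take $f(x)=x^2/(2\gamma m)$, which is $L$-smooth and has zero initial gap. Put $\mathbf h=\mathbf x/(\gamma m)$, so that $\mathbf g=\mathbf h+\mathbf e$ and $TG_T=|\mathbf h|_T^2$. By (2), for $0\le t<T-m$,

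$$\sum_{k=t}^{t+m-1}J\mathbf e^{(k)}=-m(\mathbf h^{(t+m)}-\mathbf h^{(t)})-\sum_{k=t}^{t+m-1}J\mathbf h^{(k)}-(H\mathbf g)^{(t+m-1)}+(H\mathbf g)^{(t-1)},$$

where $(H\mathbf g)^{(-1)}=0$. Define $\Xi\ge0$ by $\Xi^2=\sum_{t<T-m}\big(\sum_{k=t}^{t+m-1}\bar e^{(k)}\big)^2$. Taking $\ell^2$ norms over $t$ and using $2K\le m$ gives

$$\Xi\le4m|\mathbf h|_T+2|H\mathbf e|_T .\tag{14}$$

*Case $\sigma_\delta=\sigma$.* Let the errors be independent and uniform on $\{-\sigma,\sigma\}$. Then $\mathbb E\Xi^2\ge\frac34Tm\sigma^2/n$.

Each window sum has fourth moment at most three times its squared variance. Minkowski's inequality therefore gives $\mathbb E\Xi^4\le3(\mathbb E\Xi^2)^2$. By the Paley–Zygmund inequality, $\Xi\ge\frac12\sigma\sqrt{Tm/n}$ with probability at least $4/27$.

Also $\mathbb E|H\mathbf e|_T^2\le T\Lambda\sigma^2/n$. By Markov's inequality, except with probability $1/25$,

$$2|H\mathbf e|_T\le10\sigma\sqrt{T\Lambda/n}\le\tfrac14\sigma\sqrt{Tm/n}.$$

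Since $4/27-1/25>1/10$, (14) gives $G_T\ge\sigma^2/(256mn)$ with probability greater than $\delta$.

*Case $\sigma_\delta>\sigma$.* Here $q<\infty$. Let $b=\sigma(N/(4\delta))^{1/q}$. Independently, let each error equal $b$ or $-b$ with probability $2\delta/N$ each, and zero otherwise. Assumption 3 holds.

Consider the event that exactly one error is nonzero and that its iteration lies in $[m-1,T-m-1]$. Its probability is at least $2\delta(1-4\delta)>\delta$. On this event, $\Xi=b\sqrt m/n$ and $|H\mathbf e|_T\le b\sqrt\Lambda/n$. So (14) gives

$$G_T\ge\frac{b^2}{64mnN}\ge\frac{\sigma_\delta^2}{1024mn}.$$

In both cases, $m\le2\rho T/(L\Delta)$ yields $G_T\ge\rho/2048$.

**The term $\sigma^2\ell/N$.** This part is Le Cam's two-point argument, and it applies to every algorithm that uses $N$ samples. Use independent Gaussian errors with standard deviation $\varsigma=\sigma/\sqrt q$, or $\varsigma=\sigma/2$ if $q=\infty$. They satisfy Assumption 3. Let

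$$f_\pm(x)=\tfrac L2x^2\pm ux,\qquad u^2=\min\Big\{L\Delta,\ \frac{\varsigma^2\ln(1/(5\delta))}{2N}\Big\}.$$

Both initial gaps are at most $\Delta$. By the chain rule, the two laws of the observations have divergence $\mathrm{KL}=2Nu^2/\varsigma^2\le\ln(1/(5\delta))$.

Let $G_\pm$ be $G_T$ computed with $f_\pm$. On every trajectory, $G_++G_-\ge2u^2$. The Bretagnolle–Huber inequality states that $\mathbb P_+(E)+\mathbb P_-(E^c)\ge\frac12\exp(-\mathrm{KL})$ for every event $E$. Taking $E=\{G_+\ge u^2\}$ shows that one of the two instances has $G_T\ge u^2$ with probability at least $5\delta/4$.

Finally, $\ln(1/(5\delta))\ge\ell/5$ and (13) give $u^2\ge c_q\sigma^2\ell/N$. ∎

For fixed $\delta\le1/10$, condition (13) holds for all large $T$. Under (13) and $\zeta^2\le L\Delta$, the bound (11) is $O_q(\rho+\sigma^2\ell/N)$, because $\sigma_\delta^2/N=\rho^2/(L\Delta)\le\rho$. In this range, on every network satisfying Assumption 1, the worst-case $(1-\delta)$-quantile of $G_T$ at the best constant stepsize is therefore

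$$\Theta_q\left(\sigma\sqrt{L\Delta}\,\max\Big\{\frac1{\sqrt{nT}},\ \frac{\delta^{-1/q}}{(nT)^{1-1/q}}\Big\}+\frac{\sigma^2\ln(1/\delta)}{nT}\right).$$

We do not claim that the transient time, or the exponent of the failure probability in Theorem 3, is optimal.
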